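# ON THE OPTIMALITY OF THE LFU STRATEGY FOR NONLINEAR LOSS FUNCTIONS WITH AN INDEPENDENT REFERENCE STRING

Claude

*Autonomous unpublished manuscript*

## Introduction

This paper deals with page replacement in a two-level memory when the reference probabilities are unknown. A program has $n$ pages, and the main memory has room for $m<n$ of them. The references $\eta_1,\dots,\eta_N$ are independent, with a common unknown distribution $p=(p_1,\dots,p_n)$.

Arató, Benczúr and Krámli [3] consider two ways of counting the total cost $F$. In *case A* the memory may be rearranged freely between references, and each reference to an absent page costs one unit. In *case B*, the model of demand paging, the referenced page must be brought into the memory, and each page brought in costs one unit. The *least frequently used* (LFU) strategy holds the $m$ most frequently referenced pages in case A. In case B it acts only at a page fault, when it removes a resident page of least frequency. Frequencies are counted from the beginning of the string.

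For known $p$ the expected cost was minimized by Aho, Denning and Ullman [1]. For unknown $p$, Bayesian optimality of LFU was proved by Arató [2] for two pages and by Benczúr, Krámli and Pergel [4] in general. The main theorem of [3] removes the prior: in both cases, for every $N$, LFU minimizes $E_pF$ among the symmetric procedures, that is, those which make no use of the names of the pages.

Similar theorems on expected cost were later obtained by Hofri and Shachnai [10] for self-organizing lists and by Kotłowski [11] for prediction with expert advice. More recent work on LFU compares its expected cost with that of a better informed procedure; see the regret bounds of Bura et al. [6] and the competitive ratios of Kumar, Levin, Naor and Panigrahi [12]. Optimality beyond the expectation is known in some neighbouring problems. Hiller and Vredeveld [9] proved stochastic optimality of the least recently used rule for certain distributions modelling locality of reference. Chen, Lin and Zhang [7] proved it for the myopic rule in Feldman's two-armed bandit problem, as Nouiehed and Ross had conjectured. We know of no corresponding result for demand paging with an unknown distribution.

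We strengthen the theorem of [3] to the inequality

$$E_p f(F^{\mathrm{LFU}})\le E_p f(F^{\pi})$$

for every $p$, every $N$ and every symmetric procedure $\pi$, where LFU resolves ties at random. Our main results concern case B.

* For **all $n$ and $m$** the inequality holds for every nondecreasing $f$ whose differences of each order keep one sign on $\{0,\dots,N\}$. The sign may depend on the order. Thus LFU simultaneously minimizes all moments $E_pF^\rho$, $\rho>0$, all factorial moments, and the risk-sensitive cost $\theta^{-1}\log E_pe^{\theta F}$ for every real $\theta\ne0$.
* For **$n=m+1$** it holds for every nondecreasing $f$. Thus LFU minimizes every tail probability $P_p(F\ge k)$.

In the much simpler case A the inequality holds for all $n$, $m$ and all nondecreasing $f$. The theorem of [3] is the choice $f(k)=k$. We do not decide whether every nondecreasing $f$ is allowed in case B when $2\le m\le n-2$.

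The difficulty with a nonlinear loss is that the references which cause the faults also supply the information about $p$. In case B they also force pages into the memory. We show that LFU is optimal for $f$ provided that its own risk, computed for the *difference* of $f$, satisfies certain inequalities in the observed frequencies. These inequalities follow in turn from optimality for that difference or for its negative, and so an induction is possible. For $n=m+1$ we prove them directly.

Section 1 carries this out in the Bayesian setting. In Section 2 the prior is removed by the symmetry argument of [3].

## 1. The Bayesian problem

A *procedure* chooses sets $S_0,\dots,S_N$ of $m$ resident pages. The set $S_t$ depends on $\eta_1,\dots,\eta_t$ and on an auxiliary random variable independent of the string. In case A the cost is $F=\sum_{t=1}^N 1\{\eta_t\notin S_{t-1}\}$. In case B we require $\eta_t\in S_t$, and $F=\sum_{t=1}^N|S_t\setminus S_{t-1}|$. We write $S+i$ and $S-i$ for adding and removing a page.

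Fix a probability vector $p$; equal or vanishing entries are allowed. In this section its entries are assigned to the pages by a uniformly distributed permutation $w$. A string with frequency vector $c=(c_1,\dots,c_n)$ then has probability

$$\varphi(c)=\frac1{n!}\sum_w\prod_{i=1}^n p_{w(i)}^{c_i}\qquad(0^0=1).$$

Let $e_i$ be the $i$th unit vector. The function $\varphi$ is symmetric and satisfies

$$\varphi(c+e_a)\ge\varphi(c+e_b)\qquad\text{if } c_a\ge c_b, \tag{1}$$

$$\varphi(c+2e_a)+\varphi(c+2e_b)\ge2\varphi(c+e_a+e_b). \tag{2}$$

Inequality (1) is a case of Muirhead's inequality [13]; compare Lemma 1 of [3]. To prove it, pair the permutations which differ by the transposition of $a$ and $b$, and use $(x-y)(x^d-y^d)\ge0$ with $d=c_a-c_b$. Inequality (2) holds term by term, since $x^2+y^2\ge 2xy$.

We first treat case B. It is classical (cf. [1]) that only *demand* procedures need be considered, namely those which exchange one page at a fault and otherwise do nothing. This is true string by string. Given a procedure $(\tilde S_t)$, start from $S_0=\tilde S_0$, and at a fault remove a page of $S_{t-1}\setminus\tilde S_t$. Such a page exists because $\eta_t\in\tilde S_t\setminus S_{t-1}$. Then

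$$1\{\eta_t\notin S_{t-1}\}+|\tilde S_t\setminus S_t|=|\tilde S_t\setminus S_{t-1}|\le|\tilde S_t\setminus\tilde S_{t-1}|+|\tilde S_{t-1}\setminus S_{t-1}|,$$

and summation shows that the total cost has not increased. In the Bayesian problem we may also fix the auxiliary random variable. For $m=1$ no choice remains after $S_0$, so in case B we assume $m\ge2$.

Let $h(c)=N-\sum_i c_i$ be the number of references still to come. For a real function $f$ on $\{0,\dots,\ell\}$ define, on $\{0,\dots,\ell-1\}$,

$$\tau f(k)=f(k+1),\qquad \Delta f=\tau f-f .$$

Suppose that $h(c)\le\ell$. The *risk* of a deterministic demand procedure, started with frequencies $c$ and resident set $S$, is

$$\sum_y\varphi\bigl(c+c(y)\bigr)\,f(\text{number of faults on }y). \tag{3}$$

Here $y$ runs over the strings of length $h(c)$, and $c(y)$ is the frequency vector of $y$. We do not normalize by $\varphi(c)$. The minimum $Q(c,S;f)$ of (3) equals $\varphi(c)f(0)$ when $h(c)=0$. Otherwise it satisfies the Bellman equation

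$$Q(c,S;f)=\sum_{i\in S}Q(c+e_i,S;f)+\sum_{i\notin S}\min_{r\in S}Q(c+e_i,S+i-r;\tau f). \tag{4}$$

The risk $V(c,S;f)$ of LFU satisfies the same recursion with $r$ a least frequent page of $S$. It is linear in $f$. Induction on $h(c)$ shows that $Q$ and $V$ are invariant under simultaneous relabelling of $c$ and $S$, and that $V$ does not depend on how ties are resolved.

A set of $m-1$ most frequent pages will be called *leading* at $c$. A *$j$-set* at $c$ consists of the page $j$ and of $m-1$ most frequent pages among the others. Any two $j$-sets differ by a permutation preserving $c$, so we may define

$$U_j(c;f)=V(c,S;f),\qquad S\text{ a $j$-set at }c .$$

We shall use the following three differences:

$$\begin{aligned}
G_{ab}(c;f)&=U_b(c;f)-U_a(c;f),\\
D_j^{ab}(c;g)&=U_j(c+e_a;g)-U_j(c+e_b;g),\\
C_{ab}(c;g)&=U_a(c+e_a;g)-U_b(c+e_b;g).
\end{aligned}$$

By symmetry, $G_{ab}$ and $C_{ab}$ vanish when $c_a=c_b$.

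**LEMMA 1.** (a) *If $S$ is a $j$-set at $c$, then it is a $j$-set at $c+e_i$ for each $i\in S$, and for $h(c)\ge1$*

$$U_j(c;f)=\sum_{i\in S}U_j(c+e_i;f)+\sum_{i\notin S}U_i(c+e_i;\tau f). \tag{5}$$

(b) *If $S$ consists of $m$ most frequent pages, then $U_j(c;f)$ is the same for all $j\in S$.*

(c) *Let $c_a>c_b$. For each $j$ there is a set $S$ which is a $j$-set at each of $c$, $c+e_a$, $c+e_b$, and which contains $a$ if some $j$-set at $c$ does. For this set and $h(c)\ge2$,*

$$D_j^{ab}(c;g)=\sum_{i\in S}D_j^{ab}(c+e_i;g)+\sum_{i\notin S}D_i^{ab}(c+e_i;\tau g). \tag{6}$$

(d) *Let $c_a=c_b$. If $j\notin\{a,b\}$, or if some $j$-set at $c$ contains both $a$ and $b$, then $D_j^{ab}(c;g)=0$.*

*Proof.* (a) The first assertion is immediate. Removing a least frequent page from a $j$-set leaves a leading set. Hence after a fault on $i$, LFU holds an $i$-set at $c+e_i$. This gives (5).

(b) Such an $S$ is a $j$-set for each $j\in S$.

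(c) Order the pages by decreasing frequency at $c$, putting each of $a$ and $b$ first among the pages of its own frequency. This is also a decreasing order for $c+e_a$ and for $c+e_b$ (a familiar device in the theory of majorization [13]). Let $S$ consist of $j$ and the first $m-1$ other pages, and apply (5) twice.

(d) Apply the transposition of $a$ and $b$. In the second case it preserves the given set, which by (a) is a $j$-set at both $c+e_a$ and $c+e_b$. ∎

Consider the following properties of a function $f$:

* **(M)** $G_{ab}(c;f)\ge0$ whenever $c_a\ge c_b$.
* **(O)** $Q(c,S;f)\ge U_j(c;f)$ for every $m$-element set $S$ and every $j\in S$.

For a $j$-set $S$, property (O) gives $Q(c,S;f)=V(c,S;f)$, so that LFU is optimal from $(c,S)$. We also consider two properties of a function $g$:

* **(P1)** $D_j^{ab}(c;g)\ge0$ whenever $c_a>c_b$ and $a$ belongs to some $j$-set at $c$.
* **(P2)** $C_{ab}(c;g)\ge0$ whenever $c_a>c_b$ and some leading set at $c$ contains neither $a$ nor $b$.

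We say that a function *has* one of these properties if the inequalities hold for it and for all its shifts by powers of $\tau$, at every $c$ where the terms are defined. Every induction on $h(c)$ below is made for all shifts simultaneously.

The next two lemmas reduce optimality for $f$ to (P1) and (P2) for $\Delta f$.

**LEMMA 2.** *If $g=\Delta f$ has* (P2), *then $f$ has* (M).

*Proof.* We use induction on $h(c)$. There is nothing to prove if $h(c)=0$ or $c_a=c_b$. Let $c_a>c_b$, let $T$ be leading, and let $r$ be a most frequent page outside $T$.

If $b\in T$, then $a\in T$, and $G_{ab}=0$ by Lemma 1(b). If $a\in T$ and $b\notin T$, the same lemma allows us to replace $a$ by $r$. So we may assume that $a,b\notin T$ and $c_a>c_b$. Formula (5), applied to $T+b$ and $T+a$, gives

$$G_{ab}(c;f)=\sum_{t\in T}G_{ab}(c+e_t;f)+C_{ab}(c;g)\ge0 .\qquad∎$$

Note that this proof of (M) at $c$ uses only (P2) at $c$ and (M) for the smaller horizon $h(c)-1$.

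**LEMMA 3.** *If $g=\Delta f$ has* (P1) *and* (P2), *then $f$ has* (O).

*Proof.* We begin with an auxiliary inequality. Let $T$ be leading at $c$, let $j,k$ be distinct pages outside $T$, and put

$$K(x)=U_k(x;\tau f)-U_j(x;f).$$

We claim that

$$K(c+e_a)\ge K(c+e_b)\qquad\text{if } a\in T,\ \ b\ne j,\ \ c_a\ge c_b . \tag{7}$$

Suppose first that $b\notin T$ and $c_b=c_r$ for some $r\in T$. Then $K(c+e_b)=K(c+e_r)$. For $b\ne k$ this follows by transposing $b$ and $r$. For $b=k$ we also use

$$U_k(c+e_k;\tau f)=U_r(c+e_r;\tau f)=U_k(c+e_r;\tau f),$$

where the last equality is Lemma 1(b) for $T+k$. So in this situation we may replace $b$ by $r$.

We may therefore assume that $b\in T$ or $c_b<\min_{t\in T}c_t$. Then $T$ is leading at both $c+e_a$ and $c+e_b$. If $c_a=c_b$, then $b\in T$, and (7) is an equality by symmetry.

Let $c_a>c_b$, and use induction on $h(c)$. For $h(c)=1$ the difference in (7) equals $D_a^{ab}(c;g)\ge0$. At every $x$ where $T$ is leading and $h(x)\ge1$, formula (5) for $T+k$ and $T+j$ gives

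$$K(x)=\sum_{t\in T}K(x+e_t)+U_j(x+e_j;g+\tau g)+\sum_{i\notin T\cup\{j,k\}}U_i(x+e_i;\tau g),$$

since the two terms belonging to a reference to $k$ cancel. Subtract this identity at $x=c+e_b$ from the one at $x=c+e_a$. The terms with $t\in T$ are nonnegative by induction. The remaining terms have the form $D_i^{ab}(c+e_i;g)$ or $D_i^{ab}(c+e_i;\tau g)$ with $i\notin T$. The set $T+i$ is an $i$-set at $c+e_i$ and contains $a$. So (P1) applies, unless $i=b$ and the frequencies of $a$ and $b$ have become equal. In that event the term vanishes by Lemma 1(d). This proves (7).

We now prove (O) by induction on $h(c)$, the case $h(c)=0$ being trivial. By Lemma 2, $f$ has (M). Order the pages by decreasing frequency. Let $T$ consist of the first $m-1$ pages, and let $j$ and $k$ be the last and the last but one page of $S$. Then $j\notin T$, and $T+j$ is a $j$-set. By (M) it suffices to prove (O) for this $j$.

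We bound the terms of (4) from below by the induction hypothesis.

* For $i\in S$ the term is at least $U_j(c+e_i;f)$.
* For $i\notin S\cup T$ the new resident set contains $i$, so the term is at least $U_i(c+e_i;\tau f)$.
* For $i\in T\setminus S$ the new resident set contains $j$ or $k$, so by (M) the term is at least $U_k(c+e_i;\tau f)$.

Subtracting (5) for $T+j$, we obtain

$$Q(c,S;f)-U_j(c;f)\ge\sum_{a\in T\setminus S}\bigl[U_k(c+e_a;\tau f)-U_j(c+e_a;f)\bigr]-\sum_{b\in S\setminus(T+j)}\bigl[U_b(c+e_b;\tau f)-U_j(c+e_b;f)\bigr].$$

The two sums have equally many terms. If they are empty, we are done. Otherwise $k\notin T$, since $k\in T$ would imply $S-j=T$. The terms of the first sum are $K(c+e_a)$. In the second sum $c_b\ge c_k$, so by (M) its terms are at most $K(c+e_b)$. Pair the terms arbitrarily and apply (7). ∎

It remains to establish (P1) and (P2). We give three sufficient conditions. The first will be used for nondecreasing $g$, the second for nonincreasing $g$.

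**LEMMA 4.** *If $g\ge0$ and $g$ has* (M), *then $g$ has* (P1) *and* (P2).

*Proof.* We prove two stronger statements by induction on $h(c)$:

(i) $D_j^{ab}(c;g)\ge0$ for all $j$ whenever $c_a>c_b$;

(ii) $C_{ab}(c;g)\ge0$ whenever $c_a\ge c_b$.

For $h(c)=1$ both follow from (1). Let $h(c)\ge2$ and $c_a>c_b$.

To prove (i), use (6). Every term is nonnegative by induction, except possibly the term $i=b$ when $x=c+e_b$ has $x_a=x_b$. This term is $D_l^{ab}(x;\tilde g)$, where $\tilde g$ is $g$ or $\tau g$, and $l$ is $j$ or $b$.

If $l\notin\{a,b\}$, the term vanishes by Lemma 1(d). If $l=a$, then $j=a$ and $b\in S$, and it vanishes by the same lemma. If $l=b$, symmetry gives

$$D_b^{ab}(x;\tilde g)=U_b(x+e_a;\tilde g)-U_a(x+e_a;\tilde g),$$

which is nonnegative by (M).

To prove (ii), let $T$ be leading, and suppose first that $a,b\notin T$. Put $z=c+e_a+e_b$. By (5),

$$C_{ab}(c;g)=\sum_{t\in T}C_{ab}(c+e_t;g)+\sum_{i\notin T\cup\{a,b\}}D_i^{ab}(c+e_i;\tau g)+G_{ab}(z;\tau g)+\bigl[U_a(c+2e_a;g)-U_b(c+2e_b;g)\bigr].$$

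The bracket equals

$$C_{ab}(c+e_a;g)+G_{ab}(z;g)+C_{ab}(c+e_b;g).$$

All these terms are nonnegative by induction and (M).

If $a\notin T$, then $b\notin T$, so only the case $a\in T$ remains. Let $r$ be a most frequent page outside $T$. By Lemma 1(b),

$$C_{ab}(c;g)=\begin{cases}D_r^{ab}(c;g)&\text{if } b\in T,\\ D_r^{ar}(c;g)+C_{rb}(c;g)&\text{if } b\notin T.\end{cases}$$

The terms $D$ are nonnegative by (i) or Lemma 1(d). The term $C_{rb}$ either vanishes or is covered by the case just treated. ∎

The second condition rests on the convexity of an optimal Bayesian value as a function of the prior weights (cf. [8]).

**LEMMA 5.** *If $g\ge0$ and $-g$ has* (M) *and* (O), *then $g$ has* (P1) *and* (P2).

*Proof.* Put $Q^*(x,S)=-Q(x,S;-g)$. This is the *maximum* of (3) for the function $g$. By hypothesis,

$$Q^*(x,S)\le U_j(x;g)\quad\text{for } j\in S,\quad\text{with equality if $S$ is a $j$-set at $x$}, \tag{8}$$

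$$U_a(x;g)\ge U_b(x;g)\quad\text{if } x_a\ge x_b. \tag{9}$$

Let $c,a,b,j$ be as in (P1). Take the set $S$ of Lemma 1(c), which contains $a$. Put $d=c_a-c_b\ge1$ and

$$\psi(s)=Q^*\bigl(c+e_a+s(e_b-e_a),\,S\bigr),\qquad s=0,\dots,d+1 .$$

Regard a procedure started from $S$ as a rule depending only on the future string. The set of such rules is the same for every $s$. For each rule, the sum (3) is convex in $s$, by (2) and $g\ge0$. Hence the maximum $\psi$ is convex. By (8),

$$\psi(0)=U_j(c+e_a;g),\qquad\psi(1)=U_j(c+e_b;g).$$

Let $\sigma$ be the transposition of $a$ and $b$. By symmetry, $\psi(d+1)=Q^*(c+e_a,\sigma S)$. If $j\ne a$, then $j\in\sigma S$ (for $j=b$ this is because $a\in S$), and (8) gives $\psi(d+1)\le\psi(0)$. If $j=a$, then $b\in\sigma S$, and (8) and (9) give

$$\psi(d+1)\le U_b(c+e_a;g)\le U_a(c+e_a;g)=\psi(0).$$

In both cases convexity yields $\psi(1)\le\psi(0)$, which is (P1).

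Finally, for $c_a>c_b$, (P1) with $j=a$ and (9) give

$$U_a(c+e_a;g)\ge U_a(c+e_b;g)\ge U_b(c+e_b;g).$$

This proves (P2). ∎

When only one page is absent, nonnegativity alone is sufficient.

**LEMMA 6.** *If $n=m+1$, then every $g\ge0$ has* (P1) *and* (P2).

*Proof.* A $j$-set is now obtained by omitting a least frequent page among those different from $j$. Choose $f$ with $\Delta f=g$, and put

$$H_{ab}(c)=U_a(c+e_a;g)-U_b(c+e_b;\tau f)+U_a(c+e_b;f).$$

By linearity,

$$D_a^{ab}(c;g)=H_{ab}(c)+G_{ab}(c+e_b;\tau f),\qquad C_{ab}(c;g)=H_{ab}(c)+G_{ab}(c+e_b;f). \tag{10}$$

By induction on $h(c)$ we prove together (M) for $f$, (P1) and (P2) for $g$, and

$$H_{ab}(c)\ge0\quad\text{if $b$ is the unique least frequent page and } a\ne b. \tag{11}$$

For $h(c)=0$ only (M) is involved, and it is trivial. For $h(c)=1$ the quantities $D_j^{ab}$, $C_{ab}$ and $H_{ab}$ all equal $g(0)[\varphi(c+e_a)-\varphi(c+e_b)]$. So (1) applies, and (M) follows as in Lemma 2. Let $h(c)\ge2$.

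*Step 1: (P2) and (M).* Let $a,b$ be the two pages outside a leading set $T$, with $c_a>c_b$. Put $z=c+e_a+e_b$. The set $T+a$ is an $a$-set at both $c+e_a$ and $c+e_b$, and $T+b$ is a $b$-set at $c+e_b$. Hence (5) gives

$$\begin{aligned}
U_a(c+e_a;g)&=\sum_{i\in T+a}U_a(c+e_i+e_a;g)+U_b(z;\tau g),\\
U_b(c+e_b;\tau f)&=\sum_{i\in T}U_b(c+e_i+e_b;\tau f)+U_b(c+2e_b;\tau f)+U_a(z;\tau^2f),\\
U_a(c+e_b;f)&=\sum_{i\in T+a}U_a(c+e_i+e_b;f)+U_b(c+2e_b;\tau f).
\end{aligned}$$

In $H_{ab}(c)$ the terms at $c+2e_b$ cancel. Using $\tau g+\tau f=\tau^2f$, we find

$$H_{ab}(c)=\sum_{i\in T+a}H_{ab}(c+e_i)+G_{ab}(z;\tau^2f).$$

The page $b$ is the unique least frequent page at every $c+e_i$ in this sum. Thus $H_{ab}(c)\ge0$ by induction. By (10) and the induction hypothesis, $C_{ab}(c;g)\ge0$ and $D_a^{ab}(c;g)\ge0$ for this pair. This proves (P2) at $c$, and (M) at $c$ follows as in Lemma 2.

*Step 2: (P1).* Let $c_a>c_b$, and let $S\ni a$ be the $j$-set of Lemma 1(c).

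Suppose first that all pages other than $a,b$ are strictly more frequent than $a$. Then $S$ omits $b$, and it is an $a$-set at both $c+e_a$ and $c+e_b$. Hence $D_j^{ab}(c;g)=D_a^{ab}(c;g)\ge0$ by Step 1.

Otherwise there is a page $r\notin\{a,b\}$ with $c_r\le c_a$, and we use (6). For $i\in S$, the set $S$ is a $j$-set at $c+e_i$ containing $a$. For the page $i\notin S$, at least one of $b,r$ differs from $i$ and is no more frequent than $a$, so some $i$-set at $c+e_i$ contains $a$. The induction hypothesis therefore applies to each term of (6), unless $i=b$ and the frequencies of $a$ and $b$ have become equal. In that event the set in question contains both pages, and the term vanishes by Lemma 1(d).

*Step 3: inequality (11).* Let $r$ be a least frequent page among those different from $b$. Step 1 gives $H_{rb}(c)\ge0$. The pages different from $b$ form a set of $m$ most frequent pages at each of $c$, $c+e_a$ and $c+e_b$. By Lemma 1(b),

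$$H_{ab}(c)=H_{rb}(c)+D_r^{ar}(c;g).$$

The last term is nonnegative by Step 2 if $c_a>c_r$, and vanishes by Lemma 1(d) if $c_a=c_r$. ∎

The following notion is the discrete form of one due to S. N. Bernstein (see [5]).

**DEFINITION 1.** A function $f$ is *regularly monotone* on $\{0,\dots,\ell\}$ if, for each $r=1,\dots,\ell$, the difference $\Delta^rf$ is either nonnegative throughout $\{0,\dots,\ell-r\}$ or nonpositive throughout that set.

**THEOREM 1.** *Let $f$ be a nondecreasing function on the nonnegative integers. Suppose that $f$ is regularly monotone on $\{0,\dots,N\}$, or that $n=m+1$. Then in case* B, *under the uniform prior on the permutations of $p$, LFU minimizes $Ef(F)$ among all procedures. Its initial set and its rule for ties are arbitrary.*

*Proof.* We show by induction on $\ell$ that every nondecreasing regularly monotone function $f$ on $\{0,\dots,\ell\}$ has (M) and (O). For $\ell=0$ only vectors with $h(c)=0$ are involved, and both properties are trivial.

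For $\ell\ge1$ the function $g=\Delta f$ is nonnegative on $\{0,\dots,\ell-1\}$. One of $g$ and $-g$ is nondecreasing and regularly monotone there, and so has (M) and (O) by induction. By Lemma 4 or Lemma 5, respectively, $g$ has (P1) and (P2). Lemmas 2 and 3 now give (M) and (O) for $f$.

If $n=m+1$, then every nondecreasing $f$ has (O), by Lemmas 6 and 3.

At $c=0$ every $S$ is a $j$-set for each $j\in S$. Hence in both cases $Q(0,S;f)=V(0,S;f)$, and by symmetry this value does not depend on $S$. Since $f$ is nondecreasing, the reduction to deterministic demand procedures completes the proof. ∎

In case A no page is forced into the memory, and a small part of the argument suffices.

**THEOREM 2.** *In case* A, *under the uniform prior on the permutations of $p$, LFU minimizes $Ef(F)$ for every nondecreasing $f$.*

*Proof.* The risk $W(c;f)$ of LFU, defined by (3), is symmetric in $c$ and linear in $f$. It satisfies

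$$W(c;f)=\sum_{i\in S}W(c+e_i;f)+\sum_{i\notin S}W(c+e_i;\tau f), \tag{12}$$

where $S$ is any set of $m$ most frequent pages.

We claim that $W(c+e_a;g)\ge W(c+e_b;g)$ whenever $g\ge0$ and $c_a\ge c_b$. For $c_a=c_b$ this follows from symmetry, and for $h(c)=1$ from (1). Otherwise the ordering in the proof of Lemma 1(c) lets us use the same $S$ in (12) at $c+e_a$ and at $c+e_b$. At each $c+e_i$ the page $a$ is still at least as frequent as $b$, so the claim follows by induction on $h(c)$.

For an arbitrary set $S$ of $m$ pages, the right side of (12) equals

$$\sum_{i=1}^nW(c+e_i;\tau f)-\sum_{i\in S}W(c+e_i;\Delta f).$$

By the claim with $g=\Delta f$, this is least when $S$ consists of $m$ most frequent pages. Thus $W$ solves the Bellman equation of case A. ∎

## 2. Optimality of the LFU strategy for a fixed distribution

We now assume that $P_p(\eta_t=i)=p_i$, with no random relabelling. We use the notion of symmetry of [3], stated for the joint distribution of the decisions.

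**DEFINITION 2.** A procedure is *symmetric* if, for every string $y$ and every permutation $w$ of the pages, the distribution of $(S_0,\dots,S_N)$ on the string $w(y)$ equals the distribution of $(w(S_0),\dots,w(S_N))$ on $y$.

From now on LFU chooses its initial set and resolves all ties uniformly at random. It is then symmetric. It does not depend on $p$, $N$ or $f$.

**THEOREM 3.** *Let $1\le m<n$, and let $f$ be a nondecreasing function on the nonnegative integers. Assume one of the following:*

(i) *the cost is that of case* B, *and $f$ is regularly monotone on $\{0,\dots,N\}$;*

(ii) *the cost is that of case* B, *and $n=m+1$;*

(iii) *the cost is that of case* A.

*Then for every probability vector $p$ and every symmetric procedure $\pi$,*

$$E_pf(F^{\mathrm{LFU}})\le E_pf(F^\pi). \tag{13}$$

*For an arbitrary procedure $\pi$,*

$$E_pf(F^{\mathrm{LFU}})\le\frac1{n!}\sum_wE_{p\circ w}f(F^\pi),\qquad\text{where } (p\circ w)_i=p_{w(i)} . \tag{14}$$

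*In particular, LFU is minimax for the loss $f(F)$, among all procedures, over every family of distributions closed under permutations.*

*Proof.* For a symmetric procedure the cost has the same distribution on $y$ as on $w(y)$. Hence $E_{p\circ w}f(F)$ does not depend on $w$, and so equals the Bayesian risk of Section 1.

Applied to LFU, this shows that the left side of (14) is the Bayesian risk of LFU. The right side is the Bayesian risk of $\pi$. Thus (14) follows from Theorems 1 and 2. If $\pi$ is symmetric, all terms on the right of (14) are equal, which gives (13). Finally, bound the average in (14) by the supremum over the family, and then take the supremum over $p$ on the left. This proves the minimax statement. ∎

**COROLLARY.** *In case* B, *for all $n$, $m$, $N$ and $p$, LFU minimizes each of the following among the symmetric procedures:*

$$E_pF^\rho\quad(\rho>0),\qquad E_p\binom Fr\quad(r=1,2,\dots),\qquad\frac1\theta\log E_pe^{\theta F}\quad(\theta\ne0).$$

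*If $n=m+1$, it also minimizes $P_p(F\ge k)$ for every $k$, and hence every quantile of $F$.*

*Proof.* If $f$ is continuous on $[0,\infty)$ and smooth on $(0,\infty)$, then $\Delta^rf(k)=f^{(r)}(\xi)$ for some $\xi\in(k,k+r)$. The functions $x^\rho$ and $e^{\theta x}/\theta$ are increasing, and each of their derivatives keeps one sign on $(0,\infty)$. All differences of $k\mapsto\binom kr$ are nonnegative. So Theorem 3(i) applies to these functions. For either sign of $\theta$, the quantity $\theta^{-1}\log E_pe^{\theta F}$ is an increasing function of $E_p(e^{\theta F}/\theta)$. For the last assertion, apply Theorem 3(ii) to the indicator of $[k,\infty)$. ∎

*Remark.* For $2\le m\le n-2$ we have not proved that LFU minimizes every tail probability in case B. By Lemma 3 and linearity, it would be enough to prove (P1) and (P2) when $g$ is the indicator of a single point.
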